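\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}
\begin{center}
{\Large Vertex Reordering Gives Subquadratic ReLU Networks\\[3pt] for Generating Similar Graphs}\bigskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An exact generator of similar graphs outputs only graphs within edit distance $d$ of a given graph on $n$ vertices, and can output each of them. Ghafoor and Akutsu constructed such generators with constant depth and $\Oh(n^2d)$ ReLU neurons. Their networks list the vertices in a fixed order, which forces $\binom n2$ neurons even for $d=1$. The edit distance, however, does not depend on this order. We ask how many neurons are needed if the network may reorder the vertices. We show that constant depth and $\Oh(nd\min\{d,\log(2n/d)\})$ ReLU neurons suffice for every graph and all $1\le d\le n$. This is $\Oh(n)$ for fixed $d$, although the output has a quadratic number of entries. For fixed $d$, constant depth and a polynomial number of input points, almost all graphs with distinct vertex labels need $\Omega(n/\log n)$ neurons. If edges carry labels too, some graphs need $\Omega(n+nd/\log^3n)$ neurons at any depth. The worst-case size for such graphs is therefore $\Theta(n)$ for fixed $d$, and $nd$ up to logarithmic factors for all $d\le n$. The same lower bound holds without edge labels if the reordering depends only on the edits.
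\end{abstract}

\section{Introduction}
Generative networks for graphs are used to propose molecules, to augment data and to perturb networks. Most are trained on examples and give no guarantee about an individual output~\cite{You,SK}. When the outputs must stay close to a given graph, closeness is commonly measured by the graph edit distance of Sanfeliu and Fu~\cite{SF}. One may then ask how large a network must be to generate exactly the graphs within a given distance.

Ghafoor and Akutsu studied this question for strings~\cite{GAs}, trees~\cite{GAt} and vertex-labeled graphs~\cite{GA}. For a graph with $n$ vertices and a distance bound $d$, they obtained a ReLU network of constant depth and size $\Oh(n^2d)$, and they proposed reducing this size. As usual, size here means the number of ReLU neurons. The linear output layer, which has one node for each matrix entry, is not counted.

There seems to be a limit of order $n^2$. The outputs of a network of size $k$ lie in an affine space of dimension at most $k$, and single edge edits move the adjacency matrix in $\binom n2$ independent directions. This argument, however, assumes that the vertices stay in place, as they do in~\cite{GA}. A generator needs only one matrix for each graph, and it may use different vertex orders for different graphs. To our knowledge, it has not been asked whether this freedom saves neurons. It is not clear that it should, since moving one vertex can change a linear number of entries.

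The closest earlier work concerns universal graphs. Babai et al.~\cite{BCEGS} and Alon and Asodi~\cite{AA} showed that the smallest graph containing a copy of every graph with $d$ edges has $\Theta(d^2/\log^2d)$ edges. This corresponds to an edgeless source graph and a space of outputs spanned by coordinate vectors. In that case reordering costs nothing, because it does not change the source graph. We consider an arbitrary source graph, which may have no symmetry, and an arbitrary affine space. Other analogies between graphs and matrix spaces are developed by Li et al.~\cite{LQWWZ}.

In this paper, we show that reordering reduces the size to $\Oh(nd\min\{d,\log(2n/d)\})$ for every graph. This is $o(n^2)$ whenever $d=o(n)$. The network moves a few blocks of vertices into a small window and edits only inside the window. Each move changes many entries, but it changes them together, so few neurons control them. We also prove lower bounds that match the construction up to logarithmic factors in the settings listed in Table~\ref{tab}. The main one is a rank bound that holds for every way of reordering the vertices.

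Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:up} gives the construction. Section~\ref{sec:fixed} treats lower bounds for fixed $d$. The rank bound is proved in Section~\ref{sec:rank} and applied to networks in Section~\ref{sec:all}. Sections~\ref{sec:disc} and~\ref{sec:concl} compare the bounds and state what remains open.

\section{Preliminaries}\label{sec:pre}
We write $[n]=\{1,\ldots,n\}$ and take logarithms to base 2. Throughout, $n\ge2$ and $1\le d\le n$. A \emph{labeled graph} is a simple graph with vertex labels from $[m]$ and edge labels from $[m']$. The case $m'=1$ gives the \emph{vertex-labeled graphs} of~\cite{GA}. We identify a graph $G$ on $V=[n]$ with the symmetric matrix that has the vertex labels on the diagonal, the edge labels off the diagonal, and 0 for non-edges.

An edit operation inserts or deletes an isolated vertex, inserts or deletes an edge, or substitutes a label. The distance $\mathrm{GED}(G,H)$ is the least number of operations that turn $G$ into a graph isomorphic to $H$.

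An \emph{array} is a symmetric $N\times N$ matrix $Z$ with diagonal entries in $\{0,\ldots,m\}$ and other entries in $\{0,\ldots,m'\}$, in which row $p$ is zero whenever $Z_{pp}=0$. Such a position $p$ is \emph{empty}, and $Z$ represents the graph on the other positions. If two arrays differ in $j$ entries on or above the diagonal, then their graphs are at distance at most $j$. Indeed, one operation per entry suffices if we first delete edges, then edit vertices, and then insert or relabel edges.

A \emph{layout} is an injection $\pi:V\to[N]$. Its matrix $P$ has $P_{pv}=1$ if $\pi(v)=p$, and $P_{pv}=0$ otherwise. The arrays representing $G$ are the matrices $PGP^{\top}$. Following~\cite{GA}, we fix an integer $B>\max(m,m')$ and obtain the \emph{padded array} $\overline Z$ by filling the empty rows and columns of $Z$ with $B$. Writing $J$ for an all-ones matrix, we have
\begin{equation}\label{eq:pad}
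\overline{PGP^{\top}}-BJ=P(G-BJ)P^{\top}.
\end{equation}
In~\cite{GA} the labels are output as a separate column, which affects none of our bounds.

A ReLU network consists of layers of neurons with activation $\ReLU(z)=\max(0,z)$, followed by an affine output layer. Its \emph{size} is the number of ReLU neurons. A \emph{GE$_d$-generative ReLU} for $G$ is a network together with a set $\cD$ of inputs such that
\begin{enumerate}
\item[-] for every $x\in\cD$, the output $Y(x)$ is a padded array of a graph $H$ with $\mathrm{GED}(G,H)\le d$;
\item[-] every such $H$ is represented by $Y(x)$ for some $x\in\cD$.
\end{enumerate}
The outputs of a network of size $k$ lie in an affine space of dimension at most $k$, so
\begin{equation}\label{eq:dim}
\dim\operatorname{span}\{Y(x)-BJ:x\in\cD\}\le k+1.
\end{equation}
If one layout is used for $G$ and for all its single edge edits, then $k\ge\binom n2$, as noted in the introduction.

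A subspace of dimension $\ell$ of a coordinate space has an \emph{information set}, that is, a set of $\ell$ coordinates on which the projection of the subspace is bijective. Every linear functional on the subspace is a combination of these coordinates.

A condition in square brackets denotes its truth value, and $\delta(z,z')=[z=z']$. For bits $a,a'$ and an integer $z$ with $|z|\le C$,
\begin{gather*}
[z\ge1]=\ReLU(z)-\ReLU(z-1),\qquad a\land a'=\ReLU(a+a'-1),\\
az=\ReLU(z+C(a-1))-\ReLU(-z+C(a-1)).
\end{gather*}
Thus a comparison of integers, or a product of a bit and a bounded integer, takes $\Oh(1)$ neurons. Our constructions have finite input sets, so a suitable $C$ exists. At constant depth, carrying values to later layers increases the size by a constant factor.

\section{GE$_d$-generative ReLU with Reordering}\label{sec:up}
The network works in three stages. It moves blocks of vertices into a window, proposes a sparse change inside the window, and discards the change if it is invalid. The first two stages use the concentrators of Pinsker~\cite{Pin}. We recall the standard probabilistic argument for their existence.

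\begin{lemma}\label{lem:conc}
Let $a$, $h\le r$ and $D\ge2$ be positive integers with $(r/h)^{D-2}\ge15a/r$. There is a bipartite graph with $a$ left vertices, $r$ right vertices and left degrees at most $\min(D,r)$ in which every set of at most $h$ left vertices can be matched into the right side.
\end{lemma}
\begin{proof}
Let each left vertex choose $D$ neighbors independently and uniformly. The probability that Hall's condition fails for some set of at most $h$ left vertices is at most
\[
\sum_{j=1}^h\binom aj\binom rj\Big(\frac jr\Big)^{jD}\le\sum_{j=1}^h\Big(\frac{e^2a}{r}\Big(\frac jr\Big)^{D-2}\Big)^j\le\sum_{j=1}^h2^{-j}<1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $M\ge d$ and $R\ge4M$. There is a ReLU network of size $\Oh(M)$ and constant depth that maps $\{-R,\ldots,R\}^{6d}$ into $\mathbb Z^M$ and attains every vector in $\{-R,\ldots,R\}^M$ with at most $d$ non-zero entries.
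\end{lemma}
\begin{proof}
Let $r=\lceil4\sqrt{Md}\,\rceil\le4M$. By Lemma~\ref{lem:conc} with $h=d$ and $D=3$, join the $M$ coordinates to $r$ \emph{relays}. By Lemma~\ref{lem:conc} with $h=d$ and $D=2+\lceil\log(8r/d)\rceil$, join the relays to $2d$ \emph{sources}. The two graphs have $3M+\Oh(r\log(r/d))=\Oh(M+r^2/d)=\Oh(M)$ edges at most. We write $\sim$ for adjacency.

Source $i$ has three inputs $\rho_i,\gamma_i,\nu_i$, which name a relay, a coordinate and a value. For $j\in[r]$ and $c\in[M]$, compute
\[
\gamma'_j=\sum_{i\sim j}\delta(\rho_i,j)\gamma_i,\qquad
\nu'_j=\sum_{i\sim j}\delta(\rho_i,j)\nu_i,\qquad
T_c=\sum_{j\sim c}\delta(\gamma'_j,c)\nu'_j.
\]
This takes $\Oh(1)$ neurons per edge. To obtain a given vector as $(T_c)$, match its support to relays, and match these relays to sources. Give each matched source its relay, coordinate and value, and set all other inputs to 0.
\end{proof}

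\begin{theorem}\label{thm:up}
For every labeled graph $G$ with $n$ vertices and every $1\le d\le n$, there is a GE$_d$-generative ReLU of constant depth and size
\[
\Oh\big(nd\min\{d,\log(2n/d)\}\big).
\]
The implied constants are absolute. The output has order $N=\Oh(n)$, and the input set is $\{-R,\ldots,R\}^{10d}$, where $R=\Oh(n^2+m+m')$ does not depend on $G$.
\end{theorem}
\begin{proof}
Put
\[
\Delta=\min\{4d,\,4+\lceil\log(n/d)\rceil\},\qquad s=\lceil\sqrt{n\Delta/d}\,\rceil,\qquad b=\lceil n/s\rceil.
\]
Divide $V$ into $b$ blocks of at most $s$ vertices. Position $v\in[n]$ is the \emph{home} of vertex $v$. The remaining $w=4ds+d$ positions form the \emph{window}, which consists of $4d$ \emph{slots} of $s$ positions each and $d$ spare positions. Then
\begin{equation}\label{eq:par}
w=\Oh(\sqrt{nd\Delta}\,),\qquad b\Delta=\Oh(\sqrt{nd\Delta}\,).
\end{equation}
Since $d\Delta=\Oh(n)$, we have $N=n+w=\Oh(n)$. Apply Lemma~\ref{lem:conc} with $a=b$, $h=2d$, $r=4d$ and $D=4+\lceil\log(n/d)\rceil$. It joins each block to at most $\Delta$ slots, so that any set of at most $2d$ blocks can be matched to slots. Let $M=w(w+1)/2$ and $R=\max(4M,n,m,m')$.
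\medskip

\noindent Moving blocks:
The input $x_\sigma$, $\sigma\in[4d]$, names the block requested by slot $\sigma$. For each block $\beta$ and each slot $\sigma\sim\beta$, compute
\begin{equation}\label{eq:y}
y_{\beta\sigma}=\ReLU\Big(\delta(x_\sigma,\beta)-\sum_{\tau\sim\beta,\ \tau<\sigma}\delta(x_\tau,\beta)\Big),\qquad
h_\beta=1-\sum_{\sigma\sim\beta}y_{\beta\sigma}.
\end{equation}
Thus a block goes to the first adjacent slot that requests it, and stays at home if there is none. No slot receives two blocks. If $v$ is the $i$-th vertex of block $\beta$, the resulting layout has
\[
P_{pv}=\begin{cases}
h_\beta&\text{if $p$ is the home of $v$},\\
y_{\beta\sigma}&\text{if $p$ is the $i$-th position of a slot $\sigma\sim\beta$},\\
0&\text{otherwise}.
\end{cases}
\]
The array $Z=PGP^{\top}$ represents $G$, and its entries
\begin{equation}\label{eq:Z}
Z_{pq}=\sum_{u,v}G_{uv}P_{pu}P_{qv}
\end{equation}
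are polynomials of degree at most 2 in the at most $b\Delta$ bits $y_{\beta\sigma}$. Compute all products $y_{\beta\sigma}\land y_{\beta'\sigma'}$ with at most $(b\Delta)^2$ neurons. Every entry of $Z$ is then an affine function of existing neurons, and needs no neuron of its own.
\medskip

\noindent Proposing edits:
Use Lemma~\ref{lem:sparse} and the other $6d$ inputs to produce the $M$ window entries on or above the diagonal of a symmetric matrix $T$. All entries of $T$ outside the window are 0. Let $Z'=Z+T$.
\medskip

\noindent Discarding invalid edits:
Let $m_{pq}=m$ if $p=q$, and $m_{pq}=m'$ otherwise. With $p$ and $q$ ranging over the window, compute
\begin{align}
f&=\Big[\sum_{p\le q}[T_{pq}\ne0]>d\Big]+\sum_{p\le q}\big([Z'_{pq}<0]+[Z'_{pq}>m_{pq}]\big)\nonumber\\
&\qquad+\sum_p\Big([Z'_{pp}=0]\land\Big[\sum_{i=1}^NZ'_{pi}\ne0\Big]\Big),\label{eq:f}\\
Z''&=Z+\delta(f,0)\,T.\label{eq:Z2}
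\end{align}
This takes $\Oh(w^2)$ neurons. The home rows of $Z'$ are those of $Z$. Hence $f=0$ exactly when $Z'$ is an array that differs from $Z$ in at most $d$ entries on or above the diagonal. For every input, $Z''$ is therefore an array of a graph within distance $d$ of $G$.
\medskip

\noindent Padding:
Let $o_p=[Z''_{pp}\ne0]$ for a window position $p$, and $o_p=h_\beta$ for the home $p$ of a vertex in block $\beta$. The output is
\begin{equation}\label{eq:Y}
Y_{pq}=Z''_{pq}+B\big(1-(o_p\land o_q)\big).
\end{equation}
Only $b+w$ distinct bits occur among the $o_p$, so this takes $\Oh((b+w)^2)$ neurons. By Eq.~(\ref{eq:par}), the total size is $\Oh(nd\Delta)$, and the depth is constant.
\medskip

\noindent Reaching every graph:
Suppose that at most $d$ operations turn $G$ into $H$. They involve at most $2d$ vertices of $G$ and create at most $d$ new vertices. Match the blocks containing the involved vertices to slots, let each matched slot request its block, and set the other $x_\sigma$ to 0. Give each new vertex its own spare position. Each operation now changes one window entry on or above the diagonal. By Lemma~\ref{lem:sparse}, the net change is a possible value of $T$. For this input, $f=0$ and $Y$ represents $H$.
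\end{proof}

\begin{example}
Let $G$ be the path $1,2,\ldots,6$ with all labels 1, and let $d=1$. To keep the example small, take the blocks $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ and join every block to every slot. The first two slots consist of positions $7,8$ and $9,10$. The requests $1,3,0,0$ give $y_{11}=y_{32}=h_2=1$, so the vertices $1,\ldots,6$ occupy positions $7,8,3,4,9,10$. The edge between vertices 2 and 3 leaves the entry $Z_{2,3}=h_1h_2=0$ and appears at $Z_{8,3}=y_{11}h_2=1$. The change $T_{7,10}=T_{10,7}=1$ gives $f=0$, and the output is a cycle on six vertices. The change $T_{7,7}=-1$ would delete a vertex that is not isolated. It gives $f=1$, and the output is the reordered path.
\end{example}

\section{Size of GE$_d$-generative ReLU for Fixed $d$}\label{sec:fixed}
For fixed $d$, the network of Theorem~\ref{thm:up} has size $\Oh(n)$. We show that this is optimal up to one logarithmic factor for vertex-labeled graphs, among networks with comparable depth and input set. The output layer has enough weights to store any graph, so we first replace it by a much smaller one from which $G$ can still be recovered.

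We use two known facts. A ReLU architecture with one output, $W$ parameters and $L$ layers has VC-dimension $\Oh(WL\log W)$~\cite{BHLM}. A class of VC-dimension $v$ has at most $(q+1)^v$ sign patterns on $q$ points~\cite{Sau}.

\begin{theorem}\label{thm:fixed}
Fix positive integers $d,L,r$, and sets $\cD_n\subseteq\mathbb R^r$ with $|\cD_n|=n^{\Oh(1)}$. Let $m=n$ and $m'=1$. For all but an $o(1)$ fraction of the graphs $G$ on $[n]$ in which vertex $i$ has label $i$, every GE$_d$-generative ReLU with depth at most $L$ and input set $\cD_n$ has size $\Omega(n/\log n)$.
\end{theorem}
\begin{proof}
Almost all graphs have minimum degree at least $d$. We count those that also have a network of size at most $k$, where $1\le k\le n$.
\medskip

\noindent Recovering the graph:
The \emph{profile} of a graph is the multiset of the pairs (label, degree) of its vertices. We claim that $uv$ is an edge of $G$ if and only if some $H$ with $\mathrm{GED}(G,H)\le d$ has a profile obtained from that of $G$ as follows: the degree of $u$ is lowered by $d$, and the degrees of $d$ other vertices, including $v$, are lowered by 1.

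If $uv$ is an edge, delete it and $d-1$ further edges at $u$. Conversely, such an $H$ has $d$ fewer edges than $G$, so all the operations are edge deletions. As the labels are distinct, each deleted edge contains $u$, and one of them contains $v$. Thus $G$ is determined by its own profile, for which there are at most $n^n$ choices, and the set of profiles of the outputs.
\medskip

\noindent Counting sets of profiles:
Let $\varphi(x)\in\mathbb Z^{2N}$ list the diagonal entries and the row sums of $Y(x)-BJ$. At an empty position, both numbers are 0. At a vertex of label $i$ and degree $j$ in a graph with $n'$ vertices, they are $i-B\ne0$ and $i+j-Bn'$. Hence $\varphi(x)$ determines the profile of the output, and its entries lie in a fixed set $\Lambda$ of size $n^{\Oh(1)}$.

By Eq.~(\ref{eq:dim}), the span of the vectors $\varphi(x)$ has a basis consisting of at most $k+1$ of them. Each is non-zero at no more than $n+d$ positions. A position at which the whole basis vanishes is empty in every output, and we discard it. There are then $2^{\Oh(kn\log n)}$ possible bases. Fix an information set $I$ for each basis. The basis and the map $x\mapsto\varphi(x)|_I$ together determine $\varphi$.

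This map is computed by a network of size at most $k$ with at most $k+1$ affine outputs. Add as further inputs a standard unit vector $a$ indexed by $I$ and a number $\tau\in\Lambda$, and compute $\sum_{i\in I}a_i\varphi_i(x)-\tau$. The signs of this function on its $n^{\Oh(1)}$ input points determine the map. For each value of $|I|$, all these networks fit into one architecture with $\Oh(k^2)$ parameters and $\Oh(1)$ layers. By the two facts above, there are $2^{\Oh(k^2\log^2n)}$ possible maps.

The number of graphs is therefore $2^{\Oh(kn\log n+k^2\log^2n)}$. For $k=\lfloor\eta n/\log n\rfloor$ with a small constant $\eta>0$, this is $o\big(2^{\binom n2}\big)$.
\end{proof}

\section{Rank of a Reordering Scheme}\label{sec:rank}
Counting parameters cannot give a superlinear bound, since $\Oh(n)$ neurons have enough weights between them to store $G$. For larger $d$ we bound the dimension in Eq.~(\ref{eq:dim}) directly.

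A \emph{scheme} assigns a layout $\pi_F:V\to[N]$, with matrix $P_F$, to every set $F$ of at most $d$ pairs of vertices. The number $N$ is arbitrary. Let $E_F$ be the adjacency matrix of $F$, and let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent indeterminates. The \emph{rank} of the scheme over a field $\FF$ is the dimension over $\FF(X)$ of the span of the matrices $P_F(X+E_F)P_F^{\top}$.

The next lemma shows that a low-dimensional family of layouts has linear tests that detect when an element enters a given set, and that are seldom triggered otherwise. Its differentiation step is a form of the first-order argument of Flanders~\cite{Fla} for matrix spaces of bounded rank. We write $\mathbf 1_p$ for a standard unit vector.

\begin{lemma}\label{lem:test}
Let $\iota_\theta:\cE\to\cC$ be a finite family of injections between non-empty finite sets, and let $z=(z_\alpha)_{\alpha\in\cE}$ be indeterminates. Suppose that the vectors $\xi_\theta=\sum_\alpha z_\alpha\mathbf 1_{\iota_\theta(\alpha)}$ span a space $U$ of dimension $\ell$ over $\FF(z)$. For every $S\subseteq\cC$ there is a function $\psi:\cC\to\FF(z)$ such that
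\begin{enumerate}
\item[(i)] $\psi$ equals 1 on $S$ and is non-zero at no more than $\ell+|S|$ points;
\item[(ii)] for each $\alpha\in\cE$ there is an $\FF(z)$-linear functional $c_\alpha$ with $c_\alpha(\xi_\theta)=\psi(\iota_\theta(\alpha))$ for all $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U'=U+\operatorname{span}\{\mathbf 1_p:p\in S\}$. Choose $\psi$ supported on an information set of $U'$ so that $\sum_p\psi(p)u_p=\sum_pu_p$ for all $u\in U'$. Taking $u=\mathbf 1_p$ with $p\in S$ gives~(i).

Suppose that $\sum_\theta\lambda_\theta\xi_\theta=0$ with $\lambda_\theta\in\FF(z)$. Summing the coordinates gives $\sum_\theta\lambda_\theta=0$. Differentiating with respect to $z_\alpha$ gives
\[
\sum_\theta\lambda_\theta\mathbf 1_{\iota_\theta(\alpha)}=-\sum_\theta\frac{\partial\lambda_\theta}{\partial z_\alpha}\,\xi_\theta\in U.
\]
By the choice of $\psi$, we get $\sum_\theta\lambda_\theta\psi(\iota_\theta(\alpha))=\sum_\theta\lambda_\theta=0$. Hence $\xi_\theta\mapsto\psi(\iota_\theta(\alpha))$ extends to a linear functional.
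\end{proof}

\begin{theorem}\label{thm:rank}
Over every field, every scheme has rank $K\ge(n-1)/2$. If $d\ge1000\log^3n$, then $K=\Omega(nd/\log^2n)$. In particular, $K=\Omega(n+nd/\log^3n)$ for all $1\le d\le n$.
\end{theorem}
\begin{proof}
We first separate the edits from the graph.
\begin{enumerate}
\item[(a)] The matrices $P_FE_FP_F^{\top}$ span at most $K$ dimensions, because the substitution $X=0$ cannot increase the rank.
\item[(b)] The matrices $P_FXP_F^{\top}$ span at most $K$ dimensions. Indeed, list them as the rows of one matrix. A minor of order $j$ of this matrix is the part of degree $j$ of the corresponding minor for the matrices $P_F(X+E_F)P_F^{\top}$.
\end{enumerate}

\noindent A single edit:
Apply Lemma~\ref{lem:test} with $\cE$ the set of pairs of vertices, $\cC$ the set of pairs of positions, and $z$ the off-diagonal entries of $X$. For $\theta\in\cE$, let $\iota_\theta$ be the map on pairs induced by $\pi_{\{\theta\}}$, and let $S=\{\iota_\theta(\theta):\theta\in\cE\}$. We have $|S|\le K$ by (a) and $\ell\le K$ by (b).

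The square matrix with entries $\psi(\iota_\theta(\alpha))=c_\alpha(\xi_\theta)$ has rank at most $K$. It has ones on the diagonal and at most $2K$ non-zero entries in each row $\theta$. The supports of a basis of its rows must cover all its columns. Hence $\binom n2\le2K^2$, and $K\ge(n-1)/2$.

From now on let $d\ge1000\log^3n$. We may assume that $K\le n^2$. Put
\[
r=\Big\lfloor\frac d{68\log n}\Big\rfloor,\qquad t=16r+1.
\]
Then $r\ge12\log^2n$, $t\le17r\le d/(4\log n)$, $d\le rt$ and $\binom t2=8rt$.
\medskip

\noindent A small set of positions:
We show that there are a set $S$ of at most $\sqrt{2K}$ positions and a family $\cA_0$ of $r$-subsets of $V$ with
\begin{equation}\label{eq:A0}
|\cA_0|\ge2^{-18r}\binom nr,
\end{equation}
such that each member of $\cA_0$ is mapped into $S$ by some layout of the scheme. We adapt the counting argument of~\cite{BCEGS}.

Regard an information set $I$ of the span in (a) as a graph on $[N]$ with at most $K$ edges. Within the scheme, the edge set $\pi_F(F)$ is determined by $\pi_F(F)\cap I$. Fix a $t$-set $W\subseteq V$. We claim that, for some set $F$ of $d$ pairs in $W$, the graph $I$ has more than $rt$ edges inside $\pi_F(W)$.

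Suppose not. The non-isolated vertices of $I$ that lie in $\pi_F(W)$ can be chosen in at most $(2K+1)^t$ ways. The set $\pi_F(F)\cap I$ then consists of at most $d$ out of at most $rt$ edges, which leaves at most $(ert/d)^d$ choices. This set determines $\pi_F(F)$, and so it determines $F$ up to at most $t!$ possibilities. Since $t(2K+1)\le n^4$ and $n^{4t}\le2^d$, we obtain
\[
\Big(\frac{8rt}d\Big)^d\le\binom{8rt}d\le\big(t(2K+1)\big)^t\Big(\frac{ert}d\Big)^d\le\Big(\frac{2ert}d\Big)^d.
\]
This is false, and the claim follows.

Order the vertices of $I$ by increasing degree, and direct every edge forward. A vertex with $j$ out-neighbors has $j$ neighbors of degree at least $j$, so $j\le\sqrt{2K}$. By the claim, for each $W$ some vertex $p$ of $I$ has at least $r$ out-neighbors in $\pi_F(W)$ for some $F$. There are at most $2K$ candidates for $p$, so one of them serves at least $\binom nt/(2K)$ sets $W$. Let $S$ be its set of out-neighbors. Each of these sets $W$ contains an $r$-set that some layout maps into $S$. The number of such $r$-sets is thus at least
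\[
\frac{\binom nt}{2K\binom{n-r}{t-r}}=\frac{\binom nr}{2K\binom tr}\ge\frac{\binom nr}{2n^2\,2^{17r}}\ge2^{-18r}\binom nr,
\]
which gives Eq.~(\ref{eq:A0}).

Let $\varepsilon=2^{-20}$. If $|S|\ge\varepsilon n$, then $K\ge\varepsilon^2n^2/2$ and we are done. Assume therefore that $|S|<\varepsilon n$.
\medskip

\noindent Linear and quadratic dimension:
For each $A\in\cA_0$, fix a layout $\pi_A$ of the scheme with $\pi_A(A)\subseteq S$, and let $P_A$ be its matrix. Let $g=(g_v)_{v\in V}$ be a column of indeterminates, and put $\xi_A=P_Ag$. For $\cA\subseteq\cA_0$, define over $\FF(g)$
\[
\ell(\cA)=\dim\operatorname{span}\{\xi_A:A\in\cA\},\qquad
Q(\cA)=\dim\operatorname{span}\{\xi_A\xi_A^{\top}:A\in\cA\}.
\]
Substituting $X=gg^{\top}$ in (b) gives $Q(\cA)\le K$. The row sums of $\xi_A\xi_A^{\top}$ form the vector $(\sum_vg_v)\xi_A$, so $\ell(\cA)\le Q(\cA)$.

A linear functional $c$ splits $\cA$ into $\cA'=\{A\in\cA:c(\xi_A)=0\}$ and $\cA''=\cA\setminus\cA'$. Applying $c$ to every row sends $\xi_A\xi_A^{\top}$ to $c(\xi_A)\xi_A$. This linear map kills the matrices from $\cA'$, and its image is spanned by the vectors from $\cA''$. Therefore
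\begin{equation}\label{eq:drop}
Q(\cA)\ge Q(\cA')+\ell(\cA'').
\end{equation}

\noindent Splitting a family:
We show that if $|\cA|\ge2^{-19r}\binom nr$, then $c$ can be chosen so that both parts are non-empty and
\begin{equation}\label{eq:split}
\log\frac{|\cA|}{|\cA''|}\le3\log n,\qquad
\log\frac{|\cA|}{|\cA'|}\le\frac{10\log n}{\varepsilon n}\big(\ell(\cA)+|S|\big).
\end{equation}
Call a vertex \emph{popular} if it lies in at least $|\cA|/(2n)$ members of $\cA$. At least half of the members consist of popular vertices only. If there are $n'$ popular vertices, then $(n'/n)^r\ge\binom{n'}r/\binom nr\ge2^{-20r}$, so $n'\ge\varepsilon n$. Write $\mu=(\ell(\cA)+|S|)/(\varepsilon n)$.

Suppose first that $\mu\le1/2$. Apply Lemma~\ref{lem:test} to the layouts $\pi_A$, $A\in\cA$, and the set $S$. For $v\in V$, let
\[
\cA_v=\{A\in\cA:c_v(\xi_A)\ne0\}=\{A\in\cA:\psi(\pi_A(v))\ne0\}.
\]
By part (i) of the lemma, $\cA_v$ includes every member that contains $v$, and $\sum_v|\cA_v|\le\mu\varepsilon n|\cA|$. Some popular vertex $v$ therefore satisfies $|\cA|/(2n)\le|\cA_v|\le\mu|\cA|$. Since $-\log(1-\mu)\le2\mu$, the functional $c=c_v$ satisfies Eq.~(\ref{eq:split}).

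Suppose next that $\mu>1/2$. Each popular vertex $u$ has a position $p\in S$ such that $\pi_A(u)=p$ for at least $|\cA|/(2n^2)$ members $A$. As $n'>|S|$, two popular vertices $u\ne u'$ have the same $p$. Every member with $\pi_A(u)=p$ also places some vertex $v\ne u$ at some position $q\in S$, because $r\ge2$. One pair $(v,q)$ occurs for at least $|\cA|/(2n^4)$ of these members. Take
\[
c(\xi)=g_v\,\xi(p)-g_u\,\xi(q),
\]
where $\xi(p)$ is the $p$-th coordinate of $\xi$. This functional vanishes for the members just counted. If $\pi_A(u')=p$, then $c(\xi_A)=g_vg_{u'}-g_u\xi_A(q)$, which is non-zero because $g_u$ does not divide $g_vg_{u'}$. Hence $|\cA'|\ge|\cA|/(2n^4)$ and $|\cA''|\ge|\cA|/(2n^2)$. Since $\log(2n^4)\le5\log n<10\mu\log n$, Eq.~(\ref{eq:split}) holds again.
\medskip

\noindent Repeated splitting:
Start with $\cA=\cA_0$, and split $\cA$ in this way as long as $|\cA|\ge2^{-19r}\binom nr$. If $\ell(\cA'')\le\ell(\cA)/2$, continue with $\cA''$ and call the step a \emph{halving}. Otherwise continue with $\cA'$. In the second case $\ell(\cA')<\ell(\cA)$, since $c$ vanishes on the first span and not on the second. Thus $\ell$ is a positive integer that decreases at every step, and the process stops. By Eq.~(\ref{eq:A0}), $\log|\cA|$ has then fallen by more than $r$.

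There are at most $\log K\le2\log n$ halvings. By Eq.~(\ref{eq:split}), they lower $\log|\cA|$ by at most $6\log^2n\le r/2$ in total. Let $\ell_1>\cdots>\ell_j$ be the values of $\ell(\cA)$ before the other steps. These steps account for the rest of the fall, so Eq.~(\ref{eq:split}) gives
\begin{equation}\label{eq:sum}
\sum_{i=1}^j\ell_i+j|S|\ge\frac{\varepsilon nr}{20\log n}.
\end{equation}
By Eq.~(\ref{eq:drop}), the $i$-th of these steps lowers $Q$ by at least $\ell_i/2$, and no step increases $Q$. Hence $\sum_i\ell_i\le2K$. As the $\ell_i$ are distinct positive integers, $j^2/2\le2K$, and so $j|S|\le2\sqrt K\sqrt{2K}<3K$. The left side of Eq.~(\ref{eq:sum}) is therefore at most $5K$, and
\[
K\ge\frac{\varepsilon nr}{100\log n}=\Omega\Big(\frac{nd}{\log^2n}\Big).\qedhere
\]
\end{proof}

\section{Size of GE$_d$-generative ReLU for All $d$}\label{sec:all}
We now turn Theorem~\ref{thm:rank} into bounds for networks. For a vertex-labeled graph $G$, let $G\oplus F$ be obtained by exchanging edges and non-edges on the pairs in $F$. A network for $G$ \emph{follows} a scheme if its outputs include $\overline{P_F(G\oplus F)P_F^{\top}}$ for every $F$. For given $n$ and $d$, all the networks of Theorem~\ref{thm:up} follow one scheme, because the blocks to be moved depend only on $F$.

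\begin{theorem}\label{thm:low}
The following bounds hold for GE$_d$-generative ReLU networks of any depth, with any input set and any output order $N$.
\begin{enumerate}
\item[(i)] For some $m=m'$, there is a labeled graph on $n$ vertices that requires size $\Omega(n+nd/\log^3n)$.
\item[(ii)] Fix a scheme, and let $G$ be a uniformly random vertex-labeled graph on $[n]$ with $m=2$. The least size of a network for $G$ that follows the scheme has expectation $\Omega(n+nd/\log^3n)$.
\item[(iii)] For $m=m'=1$ and $d\ge2$, the edgeless graph on $n$ vertices requires size $\Omega(d^2/\log^2d)$.
\end{enumerate}
If $d\ge1000\log^3n$, the bounds in (i) and (ii) improve to $\Omega(nd/\log^2n)$.
\end{theorem}
\begin{proof}
(i) After discarding unused positions, there are only finitely many schemes for given $n$ and $d$. For each of them, choose a non-zero minor whose order is its rank over $\mathbb Q$. Let $\Phi(X)$ be the product of these minors, and put $m=m'=\deg\Phi+2$. A non-zero polynomial cannot vanish on a grid with more points per side than its degree. Hence some symmetric matrix $G$ with all entries in $[m-1]$ satisfies $\Phi(G-BJ)\ne0$.

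The matrix $G$ is a labeled complete graph, and $G+E_F$ arises from it by $|F|$ substitutions. A network of size $k$ for $G$ must output each $G+E_F$ in some layout $\pi_F$. These layouts form a scheme, say of rank $K$. By Eqs.~(\ref{eq:pad}) and~(\ref{eq:dim}), the matrices $P_F(G-BJ+E_F)P_F^{\top}$ span at most $k+1$ dimensions. By the choice of $G$, they span $K$ dimensions. Thus $k\ge K-1$, and Theorem~\ref{thm:rank} applies.

(ii) Let $K$ be the rank of the scheme over $\FF_2$. If a network of size $k$ follows the scheme, then the integer matrices $P_F((G\oplus F)-BJ)P_F^{\top}$ span at most $k+1$ dimensions, and so do their reductions modulo 2. These reductions are $P_F(X_0+E_F)P_F^{\top}$, where $X_0=(G-BJ)\bmod2$ is a uniformly random symmetric matrix over $\FF_2$. Let $\rho(X_0)$ be the dimension of their span.

We bound the mean of $\rho$ by multiplicities, as Moshkovitz and Zhu do in~\cite[Section~5]{MZ}. Take a non-zero minor $\Psi(X)$ of order $K$. Its degree is at most $K$. After constant row operations, at least $K-\rho(X_0)$ of its rows vanish at $X_0$, so $\Psi$ vanishes there with multiplicity at least $K-\rho(X_0)$. By~\cite[Lemma~8]{DKSS}, a non-zero polynomial of degree at most $K$ over $\FF_q$ has mean multiplicity at most $K/q$ at a uniformly random point. Hence the mean of $\rho$ is at least $K/2$, and the mean of $k$ is at least $K/2-1$.

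(iii) This is the counting bound of~\cite{BCEGS}, applied to an information set. Let $t=\lfloor d/\log d\rfloor$ and $a=\binom t2$. For large $d$, there are at least $\binom ad/t!\ge(a/(2d))^d$ non-isomorphic graphs with $d$ edges on $t$ vertices. After adding isolated vertices, all of them must be generated. Reducing the outputs modulo a prime divisor of $B$ removes the padding, and the resulting arrays span at most $k+1$ dimensions. Put $k'=\max(k+1,d)$. An information set for their entries above the diagonal shows that they have at most $(ek'/d)^d$ different edge sets of size $d$. Thus $k'\ge a/(2e)$, which exceeds $d$ for large $d$. It follows that $k+1\ge a/(2e)$.
\end{proof}

\section{Discussion}\label{sec:disc}
Table~\ref{tab} collects the bounds. The previous upper bound for vertex-labeled graphs was $\Oh(n^2d)$~\cite{GA}, and a fixed vertex order forces size at least $\binom n2$ for every graph.

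\begin{table}[ht]
\centering\small
\begin{tabular}{|p{7.2cm}|c|c|}\hline
Setting&Lower bound&Upper bound\\\hline
Vertex labels, fixed $d$, constant depth, input set as in Theorem~\ref{thm:fixed}&$\Omega(n/\log n)$&$\Oh(n)$\\\hline
Vertex labels, $d=\Theta(n)$&$\Omega(n^2/\log^2n)$&$\Oh(n^2)$\\\hline
Vertex labels, $d\le n$, scheme independent of $G$&$\Omega(n+nd/\log^3n)$&$\Oh(nd\log(2n/d))$\\\hline
Vertex and edge labels, fixed $d$&$\Omega(n)$&$\Oh(n)$\\\hline
Vertex and edge labels, $d\le n$&$\Omega(n+nd/\log^3n)$&$\Oh(nd\log(2n/d))$\\\hline
\end{tabular}
\caption{Worst-case number of ReLU neurons in a GE$_d$-generative ReLU.}\label{tab}
\end{table}

Three points limit the scope of these results. First, the saving concerns ReLU neurons. The output layer still has order $n^2$ linear nodes, and $G$ is stored in the weights. Second, the input in Theorem~\ref{thm:up} is not the list of edit operations itself. It is computed from that list by three bipartite matchings. Every input gives a valid graph, but we make no claim about the output distribution under uniformly random inputs. Third, the alphabets in Theorem~\ref{thm:low}(i) grow with $n$. For graphs without edge labels, layouts that may depend on $G$, and intermediate values of $d$, we have not proved a lower bound close to $nd$.

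\section{Conclusion}\label{sec:concl}
We asked whether a generator of similar graphs can gain from choosing the order in which it lists the vertices. For every source graph, reordering gives a constant-depth network with $\Oh(nd\min\{d,\log(2n/d)\})$ ReLU neurons. For fixed $d$, this replaces a necessarily quadratic size by a linear one. For graphs with vertex and edge labels, the bound is optimal in the worst case up to a constant factor for fixed $d$, and up to logarithmic factors for all $d\le n$.

It remains to decide whether a random graph without edge labels needs $nd/\log^{\Oh(1)}n$ neurons when the layouts may depend on the graph, and to determine the logarithmic factors. It would also be useful to know how much further the size falls for sparse source graphs, such as molecular graphs.

\begin{thebibliography}{99}
\bibitem{You} J. You, R. Ying, X. Ren, W. L. Hamilton and J. Leskovec. GraphRNN: Generating realistic graphs with deep auto-regressive models. In \emph{Proc. ICML}, 2018.
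\bibitem{SK} M. Simonovsky and N. Komodakis. GraphVAE: Towards generation of small graphs using variational autoencoders. In \emph{Proc. ICANN}, 2018.
\bibitem{SF} A. Sanfeliu and K.-S. Fu. A distance measure between attributed relational graphs for pattern recognition. \emph{IEEE Trans. Systems, Man, and Cybernetics}, 13, 1983.
\bibitem{GAs} M. Ghafoor and T. Akutsu. On the generative power of ReLU network for generating similar strings. \emph{IEEE Access}, 12, 2024.
\bibitem{GAt} M. Ghafoor and T. Akutsu. Designing ReLU generative networks to enumerate trees with a given tree edit distance. arXiv:2510.10706, 2025.
\bibitem{GA} M. Ghafoor and T. Akutsu. ReLU networks for exact generation of similar graphs. arXiv:2604.05929, 2026.
\bibitem{BCEGS} L. Babai, F. R. K. Chung, P. Erd\H{o}s, R. L. Graham and J. H. Spencer. On graphs which contain all sparse graphs. \emph{Annals of Discrete Mathematics}, 12, 1982.
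\bibitem{AA} N. Alon and V. Asodi. Sparse universal graphs. \emph{J. Computational and Applied Mathematics}, 142, 2002.
\bibitem{LQWWZ} Y. Li, Y. Qiao, A. Wigderson, Y. Wigderson and C. Zhang. Connections between graphs and matrix spaces. arXiv:2206.04815, 2022.
\bibitem{Pin} M. S. Pinsker. On the complexity of a concentrator. In \emph{Proc. 7th International Teletraffic Congress}, 1973.
\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Machine Learning Research}, 20, 2019.
\bibitem{Sau} N. Sauer. On the density of families of sets. \emph{J. Combinatorial Theory, Series A}, 13, 1972.
\bibitem{Fla} H. Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Mathematical Society}, 37, 1962.
\bibitem{MZ} G. Moshkovitz and D. G. Zhu. Schur complements for tensors and multilinear commutative rank. arXiv:2603.11038, 2026.
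\bibitem{DKSS} Z. Dvir, S. Kopparty, S. Saraf and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. \emph{SIAM J. Computing}, 42, 2013. Numbering as in arXiv:0901.2529.
\end{thebibliography}
\end{document}
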